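# Multi-Task Learning with Logarithmically Many Examples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning with labeled and unlabeled tasks, discrepancies between unlabeled samples decide which tasks are annotated and which share information. Existing guarantees need more examples per task than the VC dimension $d$. We show that this requirement is computational rather than statistical. For any VC class and any $T$ distributions with $n$ examples each, we estimate every distribution with the same guarantee, up to constants, as a learner that is told its $N$ nearest tasks and pools their data. The only extra cost is $\sqrt{\log(eT/N)/n}$, which does not involve $d$. Consequently, $O(\log k/\epsilon^2)$ examples per task suffice to compete, within a constant factor and an additive $\epsilon$, with the best choice of $k$ labeled tasks and transfer weights under the true discrepancies. We prove that this sample size is optimal. We also determine, up to a logarithmic factor, the price of limited computation: with $Q$ calls to a risk minimization oracle, an additional error of $\sqrt{d/(n\log Q)}$ is both achievable and unavoidable.

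## 1 Introduction

A multi-task learner faces many prediction problems and hopes to solve them with less data than they would need in isolation. Pentina and Lampert [20] studied the case in which most tasks have no labels at all. Their learner receives $n$ unlabeled examples from each of $T$ tasks, has $k$ tasks annotated, and trains each predictor on a weighted combination of the labeled data. It chooses the tasks and the weights by minimizing a bound built from the discrepancies between the samples.

That bound contains a term of order $\sqrt{d\log(nT)/n}$, where $d$ is the VC dimension. Every task must therefore bring as many examples as would suffice, with labels, to learn it alone. A sharper analysis of the same method cannot help. For linear classifiers, any two disjoint samples in general position with $2n\le d$ can be separated, so their empirical discrepancy is one. Yet collections of products, users or devices typically consist of many tasks with few examples each.

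In this paper we ask how many examples a task really needs. Our main result is an oracle inequality for estimating all task distributions jointly. It holds for every individual task, and it assumes no clusters, separation or parametric model. The cost of the VC dimension is shared between a task and its nearest neighbors, although the learner cannot measure which tasks these are. The task itself pays only for the logarithm of how rare such neighbors are.

From this we derive a method for active task selection in which $\sqrt{d\log(nT)/n}$ is replaced by $\sqrt{\log k/n}$. We also obtain a per-task guarantee for supervised learning from multiple sources of unknown similarity.

Two lower bounds complete the picture. The term $\sqrt{\log k/n}$ cannot be improved. And a learner that makes polynomially many calls to a risk minimization oracle needs $n$ of order $d$, up to logarithms. Our algorithm attains the entire trade-off between these two regimes.

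### 1.1 Related Work

Discrepancy-based transfer bounds were developed in domain adaptation [2]. Crammer, Kearns and Wortman [4] analyze pooling the nearest sources when the distances are given. Estimating the distances from pairs of samples, as in [13, 20], costs $\sqrt{d/n}$. The pairwise tests used for multi-task mean estimation in [18] also have a resolution that depends on the dimension. Mansour et al. [17] compete with all mixtures of $T$ labeled sources, which is a stronger benchmark than ours, at a cost of about $\sqrt{T/n}$.

Few *labeled* examples per task are known to control the *average* error when the tasks share a few hypotheses [5] or a representation [1]. Those results minimize a joint training error, which unlabeled tasks do not have. Limits on adapting to unknown task relations are proved in [8, 9]. They concern the rate in $n$, whereas we remove the dependence on $d$.

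The closest results come from robust statistics. Jain and Orlitsky [12] estimate a distribution uniformly over a VC class from small batches, provided that most batches come from it. Resilience arguments [23] can handle a minority of $N$ out of $T$ batches. However, they require all sub-collections of about $N^2/T$ batches to be accurate, which leads to the term $\sqrt{dT/(nN^2)}$. We obtain $\sqrt{d/(nN)}$, and this is what allows us to match the objective of [20] with no condition on $T$. Efficient algorithms for discrete or Gaussian mixtures [7, 14, 21] use structure that a general VC class lacks.

Our algorithm combines minimum-distance selection [6, 16], multiplicative weights [15], and the symmetry argument behind stable lotteries in committee elections [3].

## 2 MTL with Few Examples per Task

There are $T\ge2$ tasks $\langle D_t,f_t\rangle$, each consisting of a distribution on $\mathcal X$ and a labeling function $f_t:\mathcal X\to\{-1,1\}$. For a predictor $h$ let $\operatorname{er}_t(h)=\Pr_{x\sim D_t}[h(x)\ne f_t(x)]$. Given a hypothesis set $\mathcal H$, the learner aims at a small average excess risk
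$$\mathcal E=\frac1T\sum_{t=1}^T\Big(\operatorname{er}_t(h_t)-\inf_{h\in\mathcal H}\operatorname{er}_t(h)\Big).$$
It observes $n\ge4$ independent examples from each $D_t$. It may select at most $k\le T$ tasks and obtain labels for $m\le n/4$ examples of each.

Distributions are compared through a class $\mathcal F$ of subsets of $\mathcal X$:
$$\operatorname{disc}(P,P')=\sup_{F\in\mathcal F}|P(F)-P'(F)|.$$
The theory in [20] uses the disagreement sets $\mathcal F=\mathcal H\Delta\mathcal H$, and its implementation separates samples with $\mathcal F=\mathcal H$. We allow any $\mathcal F$, and let $d\ge1$ bound the VC dimensions of both $\mathcal F$ and $\mathcal H$. For either standard choice, $d=O(\operatorname{VC}(\mathcal H))$. We make the usual measurability assumptions, and $c,C$ denote positive absolute constants.

An *oracle call* takes finitely many points with real weights and returns a set of maximum weight in $\mathcal F$ or in $\mathcal H$, where $h$ is identified with $\{h=1\}$. This is weighted empirical risk minimization.

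Let $\rho_N(t)$ be the discrepancy between $D_t$ and its $N$-th nearest task, counting $t$ itself first.

**Theorem 1.** *Let $1\le b\le T$. Algorithm 1 of Section 3 makes at most $T^{2b}$ oracle calls and runs in time polynomial in $T^b$ and $n$. It returns distributions $\widehat D_1,\dots,\widehat D_T$, each obtained by pooling examples from at most $b$ tasks. For every task $t$, every $N\in\{1,\dots,T\}$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{disc}(\widehat D_t,D_t)\le 21\rho_N(t)+C\sqrt{\frac{d}{n\min\{N,b\}}}+C\sqrt{\frac{\log(eT/(N\delta))}{n}}.\tag{1}$$
*The algorithm does not need to know $N$, $\delta$ or $d$.*

We now turn to task selection. A *plan* $(I,\alpha)$ consists of a set $I$ of at most $k$ tasks and probability vectors $\alpha^1,\dots,\alpha^T$ supported on $I$. The predictor $h_t$ minimizes the $\alpha^t$-weighted training error on the tasks in $I$. For a pseudometric $r$ on the tasks, define
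$$\operatorname{obj}_r(I,\alpha)=\frac1T\sum_{t=1}^T\Big(\sum_{i\in I}\alpha^t_i\,r(t,i)+A\|\alpha^t\|_2\Big),\qquad A=\sqrt{d/m}.\tag{2}$$
This is the objective of [20] without its logarithmic factors and without its second mixed norm, which the first one dominates. We write $\operatorname{obj}$ for the case $r(s,t)=\operatorname{disc}(D_s,D_t)$, and $\operatorname{OPT}$ for its minimum over all plans.

Let $\Delta(s,t)=\sup_{h\in\mathcal H}|\operatorname{er}_s(h)-\operatorname{er}_t(h)|$. We call the tasks *$L$-smooth* if $\Delta(s,t)\le L\operatorname{disc}(D_s,D_t)$ for all $s,t$. For $\mathcal F=\mathcal H\Delta\mathcal H$ it is known [2, 20] that
$$\Delta(s,t)\le\operatorname{disc}(D_s,D_t)+\lambda_{st},\qquad\lambda_{st}=\inf_{h\in\mathcal H}\big(\operatorname{er}_s(h)+\operatorname{er}_t(h)\big),\tag{3}$$
so this is a quantitative form of the task smoothness of [20].

**Theorem 2.** *For any tasks and any $1\le b\le T$, Algorithm 2 of Section 3 computes from the unlabeled data a plan that satisfies $\mathbb E\operatorname{obj}(I,\alpha)\le CR$, where*
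$$R=\operatorname{OPT}+\sqrt{\frac{\log(ek)}{n}}+\sqrt{\frac{d}{bn}}.\tag{4}$$
*If the tasks are $L$-smooth, its predictors satisfy $\mathbb E\,\mathcal E\le C(1+L)R$. If $\mathcal F=\mathcal H\Delta\mathcal H$, then without any smoothness assumption*
$$\mathbb E\,\mathcal E\le CR+\frac2T\,\mathbb E\sum_{t=1}^T\sum_{i\in I}\alpha^t_i\lambda_{ti}.$$
*If there are at most $K$ distinct marginals, $\log(ek)$ may be replaced by $\log(eK)$.*

**Proof Sketch** (full proofs are in Appendices B and C). A pool of sufficiently many neighbors of $t$ estimates $D_t$ well. Task $t$ cannot search for such a pool, because its own sample only supports a choice among about $e^{n\epsilon^2}$ candidates at accuracy $\epsilon$. We therefore let all tasks together elect a short list of pools.

**Step 1.** We keep a weight on every pool and visit the tasks in random order. In each round we sample a list of $4^j$ pools according to the weights. Every pool that the current task strictly prefers to this list has its weight multiplied by $2^j$. By symmetry, such pools carry in expectation at most a $4^{-j}$ fraction of the weight. The total weight thus grows slowly, whatever the data are.

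**Step 2.** Suppose the list contains nothing close to $D_t$, and the current task is a neighbor of $t$. Its sample is independent of the list, so it prefers almost all accurate pools, and their weights grow quickly. By Step 1 this can happen only rarely. Because the order is random, most lists contain a pool close to $D_t$. Task $t$ then chooses among a few of these lists.

**Step 3.** Minimizing (2) with estimated discrepancies might favor exactly those tasks whose estimates are poor. We randomize the solution so that every task has expected total weight at most two. Then only the average estimation error matters, and by (1) its expectation is $O(R)$. ∎

## 3 Explanation and Interpretation

Take $b=T$. The first two terms of (1) are then the usual bias and estimation error of a learner that is told the $N$ nearest tasks and pools their data. The third term is the price of not being told. Since $N$ can be optimized separately for every task, tasks in dense regions borrow from many others, while isolated tasks do essentially as well as they would alone.

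In (4), we always have $\operatorname{OPT}\ge\sqrt{d/(km)}$, so the last term is absorbed as soon as $b\ge k$. For an example, suppose there are $K\le k$ distinct marginals. Label $\lfloor k/K\rfloor$ tasks of each kind, or all of them if there are fewer, and use uniform weights within each kind. This shows
$$\operatorname{OPT}\le A\big(\sqrt{2K/k}+\sqrt{K/T}\big)\le3\sqrt{\frac{Kd}{km}}.\tag{5}$$
For smooth tasks the expected excess risk is therefore of order $\sqrt{Kd/(km)}+\sqrt{\log(eK)/n}$. The dimension affects the total number of labels, but not the number of examples a task must have.

We now state the algorithms. Each sample is split into four blocks of $n_0=\lfloor n/4\rfloor$ examples. The empirical distributions of the first three are $U_t,V_t,W_t$, and the fourth is reserved for labeling.

Let $\mathcal C$ be the set of *pools*, that is, nonempty sets $J$ of at most $b$ tasks. Put $P_J=\frac1{|J|}\sum_{s\in J}U_s$. For distinct pools fix a *witness* $F_{JJ'}=F_{J'J}\in\mathcal F$ that attains $\operatorname{disc}(P_J,P_{J'})$, and put $F_{JJ}=\emptyset$. Given a list $J_1,\dots,J_\ell$, penalties $a_i\ge0$ and an empirical distribution $S$, define
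$$\operatorname{score}(i)=a_i+\max_{i'}\Big(\big|P_{J_i}(F_{J_iJ_{i'}})-S(F_{J_iJ_{i'}})\big|-a_{i'}\Big).\tag{6}$$

> **Election at level $j$.**
>
> 1. Give each pool $J$ the weight $2^{-|J|}/\binom T{|J|}$. Draw a uniformly random order $\sigma$ of the tasks.
> 2. In round $i=1,\dots,T$, draw a list $\mathcal L_i$ of $4^j$ independent pools in proportion to the current weights. A pool $J$ *wins* the round if the first entry of the list $(J,\mathcal L_i)$ has strictly the smallest score, with $S=V_{\sigma(i)}$ and zero penalties. Multiply the weight of every winner by $2^j$.
> 3. Return $\mathcal L_\tau$ for a uniformly random round $\tau$.

> **Algorithm 1.**
>
> 1. Compute all witnesses. Let $j^*$ be the smallest positive integer with $4^{j^*}\ge|\mathcal C|$.
> 2. For each $1\le j<j^*$, run $j$ elections at level $j$, with independent internal randomness.
> 3. Let $\operatorname{lev}(J)$ be the first level at which $J$ was returned, or $j^*$ if it never was. For task $t$, let $\operatorname{lev}_t$ equal $\operatorname{lev}$, except that $\operatorname{lev}_t(\{t\})=1$.
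> 4. Set $\widehat D_t=P_J$, where $J$ minimizes the score in the list $\mathcal C$ with $S=W_t$ and $a_J=\sqrt{\operatorname{lev}_t(J)/n_0}$.

> **Algorithm 2.**
>
> 1. Run Algorithm 1 and set $\hat r(s,t)=\operatorname{disc}(\widehat D_s,\widehat D_t)$.
> 2. Find a plan that minimizes $\operatorname{obj}_{\hat r}$, and randomize it as in Lemma 3.
> 3. Request labels for $m$ examples from the fourth block of each selected task.
> 4. For every task, minimize its weighted training error.

Step 2 of Algorithm 2 is the same kind of combinatorial problem as in [20] and needs no oracle calls. Solving it within a factor $\gamma$ multiplies $R$ by at most $\gamma$.

Theorem 1 also gives a result for the supervised setting. Apply it to the distributions of labeled examples and the sets $\{(x,y):h(x)\ne y\}$, for which the discrepancy is $\Delta$. Let $h_t$ minimize the error under $\widehat D_t$. Its excess risk is at most twice the left side of (1), which gives the following.

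**Corollary 1.** *Suppose every task has $n$ labeled examples, and let $\Delta_N(t)$ be the $\Delta$-distance from $t$ to its $N$-th nearest task. There is a learner such that, for every $t$ and $\delta$, with probability at least $1-\delta$,*
$$\operatorname{er}_t(h_t)-\inf_{h\in\mathcal H}\operatorname{er}_t(h)\le C\min_N\Big(\Delta_N(t)+\sqrt{\frac d{nN}}+\sqrt{\frac{\log(eT/(N\delta))}n}\Big).$$

This is a nearest-sources guarantee of the kind proved in [4], but the distances no longer have to be supplied.

## 4 Lower Bounds

The first lower bound concerns the second term of (4). It holds regardless of computational resources.

**Theorem 3.** *Let $k\ge4$ and $T\ge4k$. There is a class $\mathcal F=\mathcal H=\mathcal H\Delta\mathcal H$ of VC dimension $d=3\lfloor\log_4k\rfloor$ with the following property. For every learner that labels at most $k$ tasks, even sequentially, there are realizable $3$-smooth tasks with at most $\sqrt k$ distinct marginals on which*
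$$\mathbb E\,\mathcal E\ge c\min\Big\{1,\sqrt{\frac{\log k}{n}}\Big\}.$$

By (5), these instances have $\operatorname{OPT}=O(k^{-1/4}\sqrt{\log k/n})$ when $m=\lfloor n/4\rfloor$. So the error is not accounted for by $\operatorname{OPT}$.

The second lower bound concerns the third term of (4). As in [10], the learner can access the class only through the oracle. Its other computation is unrestricted.

**Theorem 4.** *Let $Q\ge1$ and $\psi=\log(nTd)\log(nQ)$, and assume $d\ge C\psi$. For every learner that makes at most $Q$ oracle calls, there are a class $\mathcal F=\mathcal H$ of VC dimension at most $d$, an exact oracle for it, and $2$-smooth tasks with at most two distinct marginals, on which*
$$\mathbb E\,\mathcal E\ge c\min\Big\{1,\sqrt{\frac{d}{n\psi}}\Big\}.$$
*This holds even if all examples of all tasks are labeled.*

Here $\operatorname{OPT}=O(\sqrt{d/(km)})$, which is negligible in comparison once $km\gg n\psi$ and $km\gg d$. With $Q=T^{2b}$, the third term of (4) equals $\sqrt{2d\log T/(n\log Q)}$. For $Q\ge n$, the two expressions differ by a factor $O(\log(nTd))$. In particular, the sample size required in [20] is optimal up to logarithms for learners that use polynomially many calls to a risk minimizer for $\mathcal H$.

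## 5 Conclusion

We determined how much data a task needs in order to benefit from discrepancy-based transfer. Statistically, it needs only enough examples to choose among the kinds of tasks that are present, and the complexity of the hypothesis set can be paid for jointly. The larger requirement of existing methods is the price of using few calls to a risk minimization oracle.

Our algorithm takes time exponential in $b$, and we have not optimized its constants. Theorem 4 is a black-box statement. It leaves open which concrete classes, or which stronger oracles, allow the guarantee (1) in polynomial time.

## A Preliminaries

We use two standard results, in addition to the inequalities of Hoeffding and Pinsker.

**Proposition 1** ([6, Chapters 2–4]). *Let $x_1,\dots,x_M$ be independent, and let $\mathcal G$ be a class of sets of VC dimension at most $d$. Put*
$$X=\sup_{G\in\mathcal G}\Big|\frac1M\sum_{i=1}^M\big(\mathbf 1[x_i\in G]-\Pr[x_i\in G]\big)\Big|.$$
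*Then $\mathbb EX\le c_0\sqrt{d/M}$ for an absolute constant $c_0$, and $\Pr[X>\mathbb EX+u]\le e^{-2Mu^2}$ for $u>0$.*

The usual proof, by symmetrization, chaining and bounded differences, does not require the $x_i$ to be identically distributed.

**Proposition 2** (Chernoff's bound with [11, Theorem 4]). *If $Y$ counts the marked elements in a uniform sample drawn without replacement, then $\Pr[Y<\mathbb EY/2]\le e^{-\mathbb EY/8}$.*

The next lemma is a penalized version of the selection rule of [16].

**Lemma 1.** *In the setting of (6), let $D$ be a distribution such that*
$$|S(F_{J_iJ_{i'}})-D(F_{J_iJ_{i'}})|\le a_i+a_{i'}+\xi\quad\text{for all }i,i'.$$
*Then every minimizer $\hat\imath$ of the score satisfies, for every $i$,*
$$\operatorname{disc}(P_{J_{\hat\imath}},D)\le3\operatorname{disc}(P_{J_i},D)+4a_i+2\xi.$$

*Proof.* The assumption gives $\operatorname{score}(i)\le\operatorname{disc}(P_{J_i},D)+2a_i+\xi$. Evaluating on the witness of $J_{\hat\imath}$ and $J_i$, we get
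$$\operatorname{disc}(P_{J_{\hat\imath}},P_{J_i})\le\big(\operatorname{score}(\hat\imath)-a_{\hat\imath}+a_i\big)+\big(\operatorname{score}(i)-a_i+a_{\hat\imath}\big)\le2\operatorname{score}(i).$$
The triangle inequality finishes the proof. ∎

## B Proof of Theorem 1

There are at most $T^b$ pools, and each witness takes two oracle calls. Every election uses lists of length less than $|\mathcal C|$. This gives the bounds on calls and running time.

Fix $t$ and $N$. Let $G$ be the set of the $N$ tasks nearest to $t$, including $t$. Put $\rho=\rho_N(t)$ and $\Lambda=\log(2eT/N)$.

**Lemma 2.** *Let $j$ be an integer with $j\ge\max\{16,\,4\Lambda,\,48d/\min\{N,b\}\}$, and put $\eta=\sqrt{j/n_0}$. With probability at least $1-2^{1-j}$, some pool $J$ with $\operatorname{lev}_t(J)\le j$ satisfies*
$$\operatorname{disc}(P_J,D_t)\le7\rho+(3c_0+7)\eta.\tag{7}$$

If $j>d$, Proposition 1 shows that $J=\{t\}$ satisfies (7) with probability at least $1-e^{-2j}$. In Sections B.1–B.3 we therefore assume $j\le d$.

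### B.1 Bound the initial weight of accurate pools

Let $p=\lceil d/j\rceil$. Then $p\le\min\{N,b\}$ and $p\le2d/j$. Call a $p$-element subset $J\subseteq G$ *accurate* if
$$\operatorname{disc}(P_J,D_t)\le\rho+(c_0+1)\eta.$$
The average of the $D_s$ over $s\in J$ is within $\rho$ of $D_t$. By Proposition 1 with $M=pn_0$, a fixed $J$ is therefore inaccurate with probability at most $e^{-2j}$. This already proves Lemma 2 when $j\ge j^*$, so assume $j<j^*$.

By Markov's inequality, with probability at least $1-2e^{-2j}$ over $U=(U_s)_s$, at least half of the $p$-element subsets of $G$ are accurate. Fix such a $U$. The accurate pools have equal initial weights, with total at least
$$\frac12\,2^{-p}\binom Np\Big/\binom Tp\ \ge\ \frac12\Big(\frac N{2eT}\Big)^p\ \ge\ e^{-2p\Lambda}.\tag{8}$$

### B.2 Bound the number of wins

Consider one election at level $j$. We write $\mathbb E'$ and $\Pr'$ for expectation and probability over its internal randomness, with all data fixed. Let $Z_i$ be the total weight before round $i$, so that $Z_1\le1$.

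Condition on $\sigma$ and on the earlier rounds. Draw one additional pool $J$ in proportion to the current weights. The $4^j+1$ entries of $(J,\mathcal L_i)$ are then independent and identically distributed. Permuting the entries permutes their scores, and at most one entry has strictly the smallest score. Hence $J$ wins with probability at most $4^{-j}$.

In other words, the winners carry in expectation at most a $4^{-j}$ fraction of the weight. Using $\log(1+x)\le x$, we obtain
$$\mathbb E'\log Z_{T+1}\le T\,2^j4^{-j}\le N,$$
where the last step uses $T/N\le e^\Lambda\le2^j$.

Let $\bar w$ be the average number of wins of an accurate pool. By (8) and Jensen's inequality,
$$\log Z_{T+1}\ge-2p\Lambda+\bar w\,j\log2.$$
Since $2p\Lambda\le pj/2\le d$, it follows that
$$\mathbb E'\bar w\le\frac{d+N}{j\log2}.\tag{9}$$

### B.3 Relate wins to bad lists

Call a list *bad* if none of its entries satisfies (7). Let $M$ be the number of rounds $i$ in which $\mathcal L_i$ is bad and $\sigma(i)\in G$.

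Fix an accurate pool $J$. A round with $s=\sigma(i)\in G$ is *misleading for $J$* if $|V_s(F)-D_s(F)|>2\eta$ for some witness $F$ of the list $(J,\mathcal L_i)$. Given $U$ and $\sigma$, the list $\mathcal L_i$ depends only on internal randomness and on the blocks $V$ of earlier tasks. It is thus independent of $V_s$. There are at most $16^j$ nonempty witnesses, so by Hoeffding's inequality the round is misleading with probability at most $2\cdot16^je^{-8j}\le e^{-4j}$.

Let $\bar g$ be the number of misleading rounds, averaged over the accurate pools. Its expectation given $U$ is at most $Ne^{-4j}$. Hence, with probability at least $1-e^{-2j}$ over $V=(V_s)_s$,
$$\mathbb E'\bar g\le Ne^{-2j}.\tag{10}$$
Fix such a $V$.

Consider a round that is counted by $M$ and is not misleading for $J$. We have $\operatorname{disc}(P_J,D_s)\le2\rho+(c_0+1)\eta$. By Lemma 1 with $\xi=2\eta$, every minimizer of the score is within $6\rho+(3c_0+7)\eta$ of $D_s$, and so satisfies (7). No entry of $\mathcal L_i$ does, so $J$ wins the round. Averaging over $J$ gives $M\le\bar w+\bar g$. By (9) and (10),
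$$\mathbb E'M\le\frac{2(d+N)}j.$$

It remains to pass from the rounds of tasks in $G$ to all rounds. Let $q_i$ be the fraction of members of $G$ among the $T-i+1$ tasks not visited before round $i$. Given $\sigma(1),\dots,\sigma(i-1)$ and $\mathcal L_i$, the probability that $\sigma(i)\in G$ equals $q_i$. Proposition 2 gives
$$\sum_{i=1}^T{\Pr}'\Big[q_i<\frac N{2T}\Big]\le\sum_{u\ge1}e^{-uN/(8T)}\le\frac{8T}N.$$
Therefore
$$\mathbb E'M\ge\frac N{2T}\Big(\sum_{i=1}^T{\Pr}'[\mathcal L_i\text{ is bad}]-\frac{8T}N\Big).$$
Using $j\le d$, $j\ge16$ and $j\ge48d/N$, we conclude that
$${\Pr}'[\mathcal L_\tau\text{ is bad}]\le\frac{4(d+N)}{jN}+\frac8N\le\frac4j+\frac{12d}{jN}\le\frac12.$$

Given the data, the $j$ elections at level $j$ are independent, so they all return bad lists with probability at most $2^{-j}$. The total failure probability is at most $3e^{-2j}+2^{-j}\le2^{1-j}$. This proves Lemma 2. ∎

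### B.4 Bound the error of the final choice

The witnesses and levels are independent of $W_t$, and we condition on them. At most $j4^j+1$ pools have level $j$, so
$$\sum_Je^{-2\operatorname{lev}_t(J)}\le\sum_{j\ge1}(j4^j+1)e^{-2j}\le3.$$
Let $\xi$ be the smallest nonnegative number for which the assumption of Lemma 1 holds with $S=W_t$ and $D=D_t$. Hoeffding's inequality gives
$$\Pr[\xi>x]\le\sum_{J,J'}2e^{-2n_0(x^2+a_J^2+a_{J'}^2)}\le18e^{-2n_0x^2}.$$

Take the smallest $j$ that satisfies the condition of Lemma 2 and $2^{1-j}\le\delta/2$. By Lemmas 1 and 2, with probability at least $1-\delta$,
$$\operatorname{disc}(\widehat D_t,D_t)\le21\rho+(9c_0+25)\sqrt{\frac j{n_0}}+\sqrt{\frac{2\log(36/\delta)}{n_0}}.$$
Since $j\le C\big(d/\min\{N,b\}+\log(eT/(N\delta))\big)$ and $n_0\ge n/8$, this is (1). ∎

## C Proof of Theorem 2

For a pseudometric $r$ and a plan $(I,\alpha)$, let $o_t>0$ be the $t$-th summand in (2). Put $B_t=\{s:r(t,s)\le2o_t\}$ and $k_t=|I\cap B_t|$. By Markov's inequality, $\alpha^t$ puts weight at least $1/2$ on $B_t$. Cauchy–Schwarz then gives $\sqrt{k_t}\,\|\alpha^t\|_2\ge1/2$, so
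$$A/\sqrt{k_t}\le2o_t.\tag{11}$$

### C.1 Balance the weights

The following construction adapts the filtering technique from facility location [22].

**Lemma 3.** *From $r$ and $(I,\alpha)$ one can draw, in polynomial time, a random plan $(I',\alpha')$ in which every weight vector is uniform on its support, and*
$$\mathbb E\operatorname{obj}_r(I',\alpha')\le12\operatorname{obj}_r(I,\alpha),\qquad\mathbb E\sum_{t=1}^T(\alpha')^t_s\le2\quad\text{for every task }s.$$

*Proof.* Process the tasks in increasing order of $o_t$. If $B_t$ meets the ball $B_c$ of an earlier center $c$, assign $t$ to one such center. Otherwise make $t$ a center and assign it to itself. Let $G_c$ be the set of tasks assigned to $c$. Every $t\in G_c$ satisfies $o_c\le o_t$ and $r(t,c)\le4o_t$.

For each center, draw $k_c$ tasks uniformly without replacement from $R_c=G_c\cup B_c$. All tasks in $G_c$ put uniform weights on them. The balls of the centers are disjoint, so at most $|I|$ tasks are drawn in total.

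Each task $s$ lies in at most two of the sets $R_c$. Its expected total weight is therefore $\sum_{c:\,s\in R_c}|G_c|/|R_c|\le2$.

By (11), the norm terms of the tasks in $G_c$ sum to at most $2\sum_{t\in G_c}o_t$. Their expected distance terms sum to at most
$$\sum_{t\in G_c}r(t,c)+\frac{|G_c|}{|R_c|}\Big(\sum_{s\in G_c}4o_s+2o_c|B_c|\Big)\le10\sum_{t\in G_c}o_t.\qquad∎$$

### C.2 Relate the estimated objective to the true one

Let $e_t=\operatorname{disc}(\widehat D_t,D_t)$ and $\bar e=\frac1T\sum_te_t$, and condition on the output of Algorithm 1. We have $|\hat r(s,t)-\operatorname{disc}(D_s,D_t)|\le e_s+e_t$. For any random plan produced by Lemma 3, the expectations of $\operatorname{obj}$ and $\operatorname{obj}_{\hat r}$ thus differ by at most $3\bar e$.

Applying Lemma 3 to the true discrepancies and their optimal plan shows that $\min\operatorname{obj}_{\hat r}\le12\operatorname{OPT}+3\bar e$. Applying it to $\hat r$, as Algorithm 2 does, and taking expectations gives
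$$\mathbb E\operatorname{obj}(I,\alpha)\le144\operatorname{OPT}+39\,\mathbb E\bar e.\tag{12}$$

### C.3 Bound the average estimation error

Define $o_t$, $B_t$ and $k_t$ from an optimal plan for the true discrepancies, and let $N_t=|B_t|\ge k_t$. Then $\rho_{N_t}(t)\le2o_t$. By (11) and $m\le n$, also $\sqrt{d/(nN_t)}\le2o_t$. Integrating (1) over $\delta$ gives
$$\mathbb Ee_t\le C\Big(o_t+\sqrt{\frac d{bn}}+\sqrt{\frac{\log(eT/N_t)}n}\Big).$$

Assign every task to its nearest labeled task in the optimal plan. This partitions the tasks into at most $k$ cells, of sizes $T_i$. Order each cell by distance to its labeled task. If $t$ is the $u$-th task in its cell, then this distance is at most $o_t$, so the first $u$ tasks of the cell all lie in $B_t$. Hence $N_t\ge u$, and
$$\frac1T\sum_t\log\frac{eT}{N_t}\le\sum_i\frac{T_i}T\log\frac{e^2T}{T_i}\le2+\log k.$$
If there are at most $K$ distinct marginals, then $N_t$ is at least the multiplicity of $D_t$, and the left side is at most $1+\log K$.

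Jensen's inequality now gives $\mathbb E\bar e\le CR$. Together with (12), this proves the first claim.

### C.4 Bound the risk

The plan is independent of the fourth blocks. Since $\alpha^t$ is uniform on its support, the weighted training error is an ordinary average over $m/\|\alpha^t\|_2^2$ independent examples. By Proposition 1, its expected uniform deviation from $\sum_i\alpha^t_i\operatorname{er}_i$ is at most $c_0A\|\alpha^t\|_2$. Therefore
$$\mathbb E\,\mathcal E\le\frac2T\,\mathbb E\sum_{t=1}^T\Big(\sum_{i\in I}\alpha^t_i\Delta(t,i)+c_0A\|\alpha^t\|_2\Big).$$
The two risk bounds follow from $L$-smoothness and from (3), respectively. ∎

## D Proof of Theorem 3

Let $q=\lfloor\log_4k\rfloor$ and $\epsilon=\min\{1/2,\sqrt{q/(6n)}\}$. Let $\mathcal X=\{1,\dots,q\}\times\{-1,0,1\}$, and let $\mathcal H$ contain all functions on $\mathcal X$. For $\theta\in\{-1,1\}^q$ define
$$D_\theta(z,\pm1)=\frac{(1-\epsilon)(1\pm\epsilon\theta_z)}{2q},\qquad D_\theta(z,0)=\frac\epsilon q,\qquad f_\theta(z,\pm1)=1,\qquad f_\theta(z,0)=\theta_z.$$
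Suppose $\theta$ and $\theta'$ differ in $u$ coordinates. Their discrepancy is $(1-\epsilon)\epsilon u/q$, and their labels differ on a set of mass $\epsilon u/q$. Any collection of these tasks is therefore $3$-smooth, with at most $2^q\le\sqrt k$ distinct marginals.

Draw the parameters of the $T$ tasks independently and uniformly. Flipping one coordinate changes the law of a sample by a Kullback–Leibler divergence of at most
$$\frac nq\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}q\le\frac12.$$
By Pinsker's inequality, any guess of that coordinate from the unlabeled sample is wrong with probability at least $1/4$.

Let $r_t$ be the smallest posterior expected error on the points $(z,0)$, given the unlabeled sample of task $t$. Then $r_t\le\epsilon/2$ and $\mathbb Er_t\ge\epsilon/4$. Given all unlabeled samples, the parameters remain independent. So revealing the parameters of sequentially chosen tasks does not change the posterior of any other task. It follows that
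$$\mathbb E\,\mathcal E\ge\frac\epsilon4-\frac kT\cdot\frac\epsilon2\ge\frac\epsilon8.$$
Some fixed choice of the parameters attains this bound. ∎

## E Proof of Theorem 4

We hide the useful hypotheses behind a class of decoys that fit almost every query at least as well.

### E.1 Construct the decoys

Identify $\mathcal X$ with the field of $2^\kappa$ elements, and let $2q\le2^\kappa$. A *codeword* is a function $x\mapsto(-1)^{\operatorname{Tr}P(x)}$, where $P$ is a polynomial of degree less than $2q$ and $\operatorname{Tr}$ is the trace to the two-element field. For uniformly random $P$, the values are $2q$-wise independent uniform signs. The set of codewords is closed under negation.

Let $\mathcal J$ consist of all sign functions that differ from a codeword on at most $q$ points. Then $|\mathcal J|\le2^{2q\kappa}(2^\kappa+1)^q$.

**Lemma 4.** *Let $g$ be a random sign function with $\mathbb Ee^{\langle w,g\rangle}\le e^{v\|w\|_2^2/2}$ for all $w\in\mathbb R^{\mathcal X}$. Then, for every $w$,*
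$$\Pr\Big[\langle w,g\rangle>\max_{h\in\mathcal J}\langle w,h\rangle\Big]\le e^{-q/(8v)}.$$

*Proof.* As in [19], write $w=w'+w''$, where $w'$ keeps the $q$ entries of largest magnitude. Let $a$ be the smallest of these magnitudes, and let $\mu\ge0$ be the maximum of $\langle w'',h\rangle$ over codewords $h$. Then $\max_{h\in\mathcal J}\langle w,h\rangle\ge\|w'\|_1+\mu$.

Suppose first that $\|w''\|_2^2\ge2qa^2$. For a random codeword $h$, all terms in the expansion of $\mathbb E\langle w'',h\rangle^{2q}$ are nonnegative. Keeping those in which $q$ distinct coordinates occur twice each gives
$$\mu^{2q}\ge\frac{(2q)!}{2^q\,q!}\prod_{i=0}^{q-1}\big(\|w''\|_2^2-ia^2\big)\ge\Big(\frac q4\Big)^q\|w''\|_2^{2q}.$$
So $g$ can beat $\mathcal J$ only if $\langle w'',g\rangle>\frac12\sqrt q\,\|w''\|_2$. This has probability at most $e^{-q/(8v)}$.

Otherwise let $\tilde w=a\operatorname{sign}(w')+w''$. Then $\|\tilde w\|_2^2\le3qa^2$ and $\langle w,g\rangle\le\|w'\|_1-qa+\langle\tilde w,g\rangle$. So $g$ can beat $\mathcal J$ only if $\langle\tilde w,g\rangle>qa$. This has probability at most $e^{-q/(6v)}$. ∎

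### E.2 Construct the tasks

Write $\mathcal X=\mathcal Z\times\{-1,1\}$, and take $\kappa$ minimal subject to $|\mathcal Z|\ge10^4(nT)^3d$. Put
$$q=\Big\lfloor\frac d{4\kappa}\Big\rfloor,\qquad\Gamma=\log(400Qn),\qquad\epsilon=\min\Big\{\frac12,\sqrt{\frac q{80n\Gamma}}\Big\}.$$
The assumption $d\ge C\psi$ ensures $q\ge80\Gamma$, and hence $\epsilon^2\ge1/n$. It suffices to prove a lower bound of $\epsilon/5$.

Draw a uniformly random function $\beta:\mathcal Z\to\{-1,1\}$. Let $\gamma(z)=\beta(z)\zeta(z)$, where the $\zeta(z)$ are independent signs of mean $\epsilon$. Draw independent uniform signs $\theta_1,\dots,\theta_T$, and define
$$D_t(z,u)=\frac{1+\epsilon\theta_tu\beta(z)}{2|\mathcal Z|},\qquad f_t(z,u)=\theta_t\gamma(z).$$
Let $\mathcal H$ consist of $\mathcal J$ and the four *hidden* functions $\pm\beta(z)$ and $\pm u\beta(z)$. Then $|\mathcal H|\le2^{4q\kappa}\le2^d$, so its VC dimension is at most $d$. Whenever $\mathcal J$ contains a maximizer, the oracle returns the first one in a fixed order.

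Tasks with equal signs are identical. For tasks with opposite signs, the function $u\beta(z)$ shows that the discrepancy is at least $\epsilon$. The errors of a hypothesis $h$ on two such tasks differ by the absolute value of the uniform average of $\gamma h$ over $\mathcal X$.

This average has mean $0$ for $h\in\mathcal J$, has mean $\pm\epsilon$ for $h=\pm\beta$, and vanishes for $h=\pm u\beta$. By Hoeffding's inequality and a union bound, the tasks are thus $2$-smooth except with probability at most
$$2^{d+1}e^{-|\mathcal Z|\epsilon^2/2}\le\frac1{100n}.$$

### E.3 Show that the oracle reveals nothing

The $z$-coordinates of the examples are independent and uniform. They are distinct except with probability at most $1/(100n)$. Condition on their values, assuming that they are distinct.

For a point $z$ sampled by task $t$, put $\omega_z=\theta_t\beta(z)$. These are independent uniform signs, and they are independent of $\theta$. The observed coordinate $u$ and label $y$ equal $\omega_z$ times two independent signs of mean $\epsilon$. Given all labeled data, the $\theta_t$ therefore remain independent and uniform, and the $\omega_z$ remain independent of them and of each other, with
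$$|\mathbb E[\omega_z\mid\text{data}]|=\frac{\epsilon|u+y|}{1+\epsilon^2uy}\le2\epsilon.$$
At unsampled points, $\beta$ remains uniform.

We apply Hoeffding's lemma first given $\theta$, and then to $\theta$. With Cauchy–Schwarz within each task, this gives
$$\mathbb E\big[e^{\langle w,\beta\rangle}\mid\text{data}\big]\le e^{(1+4\epsilon^2n)\|w\|_2^2/2}\qquad\text{for all }w\in\mathbb R^{\mathcal Z}.$$
Each hidden function thus satisfies the assumption of Lemma 4 with
$$v=2(1+4\epsilon^2n)\le10\epsilon^2n\le\frac q{8\Gamma}.$$

Now run the learner against the oracle for $\mathcal J$ alone. In this run, its queries depend only on the data and on its own randomness. By Lemma 4, the probability that some hidden function beats $\mathcal J$ on some query is at most $4Qe^{-\Gamma}=1/(100n)$. Hence this run coincides with the real one except with probability at most $2/(100n)$.

### E.4 Bound the risk

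In the run against $\mathcal J$, the predictors are independent of $(\beta(z),\gamma(z))$ at every unsampled $z$. After averaging over these values, the pair $(u,y)$ at such a point has distribution $(1+\epsilon^2uy)/4$. Every predictor therefore errs there with probability at least $(1-\epsilon^2)/2$. The sampled points make up at most a $1/(100n)$ fraction of $\mathcal Z$.

In contrast, the hypothesis $\theta_t\beta$ has expected error $(1-\epsilon)/2$. Accounting for all exceptional events and using $1/n\le\epsilon\le1/2$, we obtain for the real run
$$\mathbb E\big[\mathcal E\cdot\mathbf 1[\text{the tasks are 2-smooth}]\big]\ge\frac{\epsilon-\epsilon^2}2-\frac4{100n}\ge\frac\epsilon5.$$
Hence some fixed $2$-smooth instance has $\mathbb E\,\mathcal E\ge\epsilon/5$. ∎
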